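# Optimal Scheduling for Mixture-of-Experts Inference: Capacity and the Latency Price of Full Tiles

Claude

*Autonomous unpublished manuscript*

A Mixture-of-Experts (MoE) language model sends each token to a few of many experts, and the GPU rounds each expert's work up to whole tiles of $t$ tokens. The scheduler does not choose the routes, so it cannot keep tiles full by choosing batch sizes, as it can for a dense model. We study the achievable throughput in an extension of the tile model of Bari, Hegde and de Veciana. We assume independent random routes, Poisson arrivals, and nodes that act as single processors and hold at most $M$ requests.

We bound the throughput of every scheduler, including those that move tokens through the model asynchronously. We then propose the Hold-and-Fill (HAF) scheduler, which holds prompt tokens at each expert to fill the tiles that decode tokens open. HAF has bounded Time Between Tokens (TBT). It meets the bound asymptotically as the depth $N$, the memory $M$, and the ratio of mean output length to $N$ grow. This requires $O(NM)$ experts, prompts at least as long as outputs on average, and fixed remaining parameters. The resulting capacity formula is explicit and allows arbitrary expert popularities.

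In the same regime, for even $t$, iteration-level batching and prefill–decode disaggregation can each exceed the optimal number of tiles by a factor arbitrarily close to $2-1/t$. Improving on our bound for iteration-level batching by a fixed fraction forces a mean Time To First Token (TTFT) of $\Omega(N)$ times the tile time of a full decode batch.

## 1 Introduction

***Tiling and throughput.*** Bari, Hegde and de Veciana [1] derived the capacity of an LLM inference system from a model of tiled matrix multiplication. Their RAD scheduler keeps tiles full and divides time between prefill and decode as needed. They also expressed the belief that it is hard to do both while keeping TTFT and TBT low.

***The challenge of MoE models.*** In a dense model every token uses every weight matrix, so a batch of $t$ tokens fills every tile. In an MoE model the batch scatters at each layer, and each expert ends with its own partial tile. Larger batches help, but memory for the key–value (KV) cache limits the number of requests that can decode together.

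A scheduler could instead leave tokens at an expert until others arrive. Each decode token left behind, however, stops its request from generating. Three questions follow. What is the capacity when all such schedules are allowed? Which scheduler attains it? What does attaining it cost in latency?

***Our approach.*** Let $p_e$ be the probability that a token uses expert $e$, and let $\rho$ be the ratio of mean prompt length to mean output length. In the regime described in the abstract, we show that the optimal number of tiles per decode token is asymptotically

$$c_{\rm roof}=\sum_e\max\left\{\frac{(1+\rho)p_e}{t},\ \frac{\mathbb E\lceil \mathrm{Bin}(M,p_e)/t\rceil}{M}\right\}.\tag{1}$$

The first term is the expert's total work packed into full tiles. The second is the cost of its decode work alone, run in synchronous batches of $M$. Only the larger is paid, separately at every expert.

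***Contributions.*** All results assume independent routes and the model of Section 3.

1. *Limits for Every Scheduler.* We prove two throughput bounds that hold at every system size and cover all asynchronous schedulers. See Theorem 1.
2. *A Throughput Optimal Scheduler.* HAF needs no knowledge of expert popularities, has bounded TBT, and attains (1) in the deep regime of Definition 2 when $\rho\ge1$. See Theorems 2 and 3.
3. *Limits of Existing Designs.* For some routers, every iteration-level scheduler and every disaggregated system needs close to $2-1/t$ times the optimal number of tiles ($t$ even). See Section 5.1.
4. *A Tradeoff Between Tiling, TBT and TTFT.* We prove a form of the belief in [1] for deep MoE models with sufficiently many experts. See Section 5.2.

### 1.1 Related Work

*1.1.1 Queueing analysis.* Besides [1], stability has been studied for work-conserving batching [2] and under KV memory limits [3], and prefill–decode contention has been studied in large clusters [4]. These works schedule whole forward passes and do not model expert routing. With one stage, one expert per token, unbounded tiles and no prompts, our model becomes the ball recycling problem of Bender et al. [5]. Our bounds exploit depth, which that problem lacks.

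*1.1.2 Scheduling policies.* Sarathi-Serve [6] combines prompt chunks with decode tokens, while DistServe [7] separates the phases. Layered prefill [8] advances a prompt by one group of layers per iteration to avoid reloading experts. AMoE [9] queues decode tokens at individual experts. HAF builds on the ideas of [6, 8, 9], and adds the use of held prompt work to complete each expert's tiles. Its rule at a single expert is a version of lazy activation [10]. ExpertPlex [11] switches phases at tile boundaries. SonicMoE [12] reduces padding by changing routes, which we do not allow.

*1.1.3 Performance models.* The maximum in (1) resembles the roofline model [13], and we name $c_{\rm roof}$ after it. Related estimates describe the cost of a given MoE batch [14, 15]. Our results concern the optimum over all schedules.

## 2 Background

We view a Transformer as a sequence of $N$ *stages*, each with its own set of weight blocks called *experts*. At an MoE stage a router selects a few experts for each token. A dense projection is a stage with one expert. A larger block can be represented by several experts that are always selected together.

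A GPU processes an expert's tokens in tiles of width $t$, and a partly filled tile costs as much as a full one. Thus $n$ tokens need $\lceil n/t\rceil$ tiles. Self-attention and nonlinear operations are not shared across requests. We charge them per token, which agrees with [1] when prompt chunks are tile-aligned.

## 3 MoE Inference System Model

### 3.1 Requests and Nodes

Requests arrive as a Poisson process of rate $\lambda$. Their prompt and output lengths $(L^P,L^D)$ are i.i.d. pairs of bounded positive integers with means $m_P,m_D$. Let $\rho=m_P/m_D$.

A request has $L^P$ *prompt tokens* and $L^D$ *decode tokens*. Each makes one *pass* through stages $1,\dots,N$. The first output token may be sampled once all prompt passes are complete. Each decode pass starts after the previous output token is sampled, and produces the next one.

A resource planner assigns requests to $r$ identical nodes. It may transfer a request at no cost whenever none of its tokens is in mid-pass. A request is *resident* from its admission for processing until it leaves. A node has at most $M\ge2$ residents, and hence at most $M$ decode passes in progress.

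### 3.2 Computation at a Node

Let $\mathcal E_\ell$ be the experts of stage $\ell$, and let $\mathcal E$ be the set of all experts. A node performs one operation at a time.

*Entry.* A token enters its next stage and receives a *route*, a nonempty set of at most $k$ experts of that stage. One *task* is queued at each of them. A token may enter only when its earlier tasks are done, and the tokens of a prompt enter each stage in order.

The duration of an entry depends only on the stage and on the token's phase and position. Let $\bar h$ be the mean total entry time of a request. Let $h_{\max}$ be the sum over stages of the longest entry time.

*Tile.* Up to $t$ queued tasks of one expert are executed in time $a$.

**Assumption 1.** *Each route is drawn at entry, independently of the past and of all arrival times and lengths. Its law depends only on the stage.*

This assumption holds throughout. Write $p_e>0$ for the probability that expert $e$ belongs to a route of its stage. Then $N\le\sum_ep_e\le kN$.

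A *scheduler* is any rule for choosing operations without seeing future routes. For our impossibility results it may know all arrivals and output lengths.

### 3.3 Tile Budgets

**Definition 1.** Let $Q(s)$ be the number of pending requests at time $s$. A system *sustains* $\lambda$ if $\mathbb EQ(s)/s\to0$. The *tile budget* $c_\lambda$ is defined by

$$\lambda\,(\bar h+a\,m_D\,c_\lambda)=r.$$

Let $\lambda^*$ be the supremum of rates sustained by some planner and scheduler, and let $c^*=c_{\lambda^*}$.

Thus $c_\lambda$ is the number of tiles per decode token that the system can afford at rate $\lambda$. Define

$$f_e=\frac{(1+\rho)p_e}{t},\qquad u_e(b)=\mathbb E\left\lceil\frac{\mathrm{Bin}(b,p_e)}t\right\rceil,\qquad v_e=\min_{1\le b\le M}\frac{u_e(b)}b .$$

Perfect tiling costs $c_0=\sum_ef_e$. For a dense model with $t$ dividing $M$, we have $c_{\rm roof}=c_0$, as in [1].

## 4 A Throughput Optimal MoE Inference System

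### 4.1 HAF: Hold and Fill

We use the planner of [1], which sends each request to a uniformly random node. Each node runs *sweeps* through its stages. A decode token completes its pass in one sweep. A prompt token spends $2K$ sweeps at each stage, during which its tasks can occupy spare tile slots.

**Algorithm 1** Hold-and-Fill, with chunk size $x$ and holding parameter $K$

While requests are pending, perform sweeps $w=1,2,\dots$ as follows.

1. Form chunk $w$ from the next $x$ prompt tokens in arrival order. Stop early if none remain, or if the next token would admit a request while $M$ are resident.
2. Select one decode token from every request in its decode phase.
3. For $\ell=1,\dots,N$:
   - Enter the decode tokens into stage $\ell$. Their tasks are *due* in sweep $w$.
   - Enter chunk $w-2K(\ell-1)$, if it exists. Its tasks are due in sweep $w+2K$.
   - At each expert of the stage with $n$ tasks due now, execute $\lceil n/t\rceil$ tiles. Fill them with queued tasks, earliest due first.
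4. Sample an output for each decode token and for each prompt that ends in chunk $w-2KN$. Remove finished requests.

### 4.2 Throughput Optimality Characterization

**Theorem 1 (Upper Bound on Throughput).** *Let*

$$\eta=\left(\frac1N+\sqrt{\frac{\ln(M+1)}M}\right)^{1/2},\qquad \sigma_e=1+(M-1)p_e,\qquad \zeta=\min\left\{\frac12,\ \frac2{\min_e\sigma_e}\right\}.$$

*If any planner and scheduler sustain $\lambda$, then*

$$c_\lambda\ge\sum_e\max\{f_e,v_e\}-3kN\eta,\tag{2}$$

$$c_\lambda\ge\sum_e\max\{f_e,p_e/\sigma_e\}-k\zeta.\tag{3}$$

The proof is in Appendix A. Both bounds rest on the fact that $M$ decode tokens are shared among all $N$ stages. For (2), we cut time into epochs and bound the work carried between them. For (3), we count how often two decode streams can meet as they circle through the stages. The subtracted term in (3) is at most $k/2$ tiles for an entire pass, whatever the depth.

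**Assumption 2.** *For an integer $\kappa$, almost surely $L^P\le\kappa m_P$ and $L^D\le\kappa m_D$.*

**Theorem 2 (Stability and Latency of HAF).** *Suppose Assumption 2 holds. Let $1/M\le\varepsilon<1/4$, let the integer $K\ge1$ satisfy $2KN+1\le\varepsilon m_D$, and suppose $x=\lfloor(1-4\varepsilon)\rho M\rfloor\ge1$. Define*

$$q=2\exp\left(-\frac{2\varepsilon^2M}{\kappa^2(\kappa+2)}\right),\qquad c_{\rm HAF}=\left(\frac{\rho M}x+(\kappa+1)Mq\right)\left(c_{\rm roof}+\frac{c_0+2|\mathcal E|/M}{\sqrt K}\right).$$

*If $c_\lambda>c_{\rm HAF}$, then HAF sustains $\lambda$, and the number of pending requests at each node is a positive-recurrent regenerative process. Every TBT is at most*

$$T_{\rm sw}=a\big(|\mathcal E|+kN(M+x)/t\big)+(M+x)h_{\max}.$$

*The time from a request's admission to its first output is at most $(2KN+L^P/x+2)\,T_{\rm sw}$.*

The two theorems meet in the following limit.

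**Definition 2.** A sequence of systems is in the *deep regime* if Assumption 2 holds, $k,t,\kappa,\rho$ are fixed, $|\mathcal E|=O(NM)$, and

$$N\to\infty,\qquad M\to\infty,\qquad m_D/N\to\infty .$$

The route laws are otherwise arbitrary and may differ between stages.

**Theorem 3 (Capacity).** *In the deep regime with $\rho\ge1$, we have $c^*/c_{\rm roof}\to1$. Consequently*

$$\lambda^*=(1+o(1))\,\frac r{\bar h+a\,m_D\,c_{\rm roof}} .$$

*For every $\gamma>0$ there are fixed $K$ and $\varepsilon$ with which HAF eventually sustains all $\lambda$ satisfying $c_\lambda\ge(1+\gamma)c_{\rm roof}$.*

Theorems 2 and 3 are proved in Appendix B. The proof of Theorem 3 also covers $\rho<1$ if no expert has $f_e<u_e(M)/M\le2p_e/t$. Otherwise our bounds need not match.

## 5 Limits of Existing Designs

### 5.1 Batching and Disaggregation

A scheduler is *iteration-level* if it repeatedly selects a batch of tokens and completes their passes before any other token makes an entry. This is the framework of [1], and it includes RAD, SLAI and Sarathi-Serve. A system is *phase-separated* if no tile contains both prompt and decode tasks. This includes RAD and disaggregated serving.

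The expected padding of $z$ tokens at stage $\ell$ is $\pi_\ell(z)=\sum_{e\in\mathcal E_\ell}(u_e(z)-zp_e/t)$. Define

$$\omega_\ell=\inf_{z\ge1}\frac{\pi_\ell(z)}{\min(z,M)},\qquad c_{\rm it}=c_0+\sum_\ell\omega_\ell,\qquad c_{\rm sep}=\sum_e\left(\frac{\rho p_e}t+v_e\right).$$

**Theorem 4.** *Suppose $\lambda$ is sustained.*

*(a) If all schedulers are iteration-level, then $c_\lambda\ge c_{\rm it}$.*

*(b) If the system is phase-separated, then $c_\lambda\ge c_{\rm sep}-3kN\eta$ and $c_\lambda\ge\sum_e(\rho p_e/t+p_e/\sigma_e)-k\zeta$.*

**Proposition 1.** *For every even $t$ and every $\gamma>0$, there is a sequence in the deep regime with $\rho\ge1$ in which both $c_{\rm it}$ and $c_{\rm sep}$ are at least $(2-1/t-\gamma)c_{\rm roof}$.*

### 5.2 The Latency Price of Full Tiles

A request's *prefill latency* runs from its admission to its first output. It excludes the wait for admission, so it is at most the TTFT. Let $\tau_j(s)$ be the prefill latency accrued by request $j$ by time $s$. The mean prefill latency is

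$$\bar\tau=\limsup_{s\to\infty}\frac{\mathbb E\sum_j\tau_j(s)}{\lambda s}.$$

We measure it in units of $T_0=aNM/t$, a lower bound on the tile time of $M$ passes.

**Theorem 5 (Latency Lower Bound).** *Fix $k,t,\kappa,\rho$ and $\gamma>0$, suppose Assumption 2 holds, and let $N,M\to\infty$. Any planner and scheduler that sustain a rate with $c_\lambda\le c_{\rm it}-\gamma N$ have*

$$\bar\tau\ge\left(\frac{\gamma^2}{4k^2\kappa\rho(2+\rho)}-o(1)\right)NT_0 .$$

HAF attains this order. In the deep regime with fixed $K$, $m_D=O(NM)$ and $h_{\max}=O(aN)$, Theorem 2 gives prefill latency $O(NT_0)$.

**Corollary 1.** *In the setting of Theorem 5, let $t$ be even. Suppose that, for a fixed $\theta>0$, at least $\theta NM$ experts have $\theta/M\le p_e\le1/2$. Then there is a fixed $\gamma>0$ such that sustaining a rate with $c_\lambda\le c_0+\gamma N$ requires $\bar\tau=\Omega(NT_0)$.*

*The same holds with unlimited memory and a hard TBT limit $\tau_B$, if $M$ denotes $\lfloor2t\tau_B/(aN)\rfloor$. In that case $\bar\tau=\Omega(N\tau_B)$.*

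The results of this section are proved in Appendix C.

## 6 Practical Insights from Theory

*Prompt tokens are the ones to delay.* Theorem 1 limits what can be gained by delaying decode tokens. A single resident prompt, by contrast, supplies tasks to many experts. One benefit needs no probabilistic assumption: in any HAF sweep in which at least $t-1$ prompt tasks reach an expert, all tiles of that expert are full.

*The comparison of architectures changes.* For dense models, [1] observes that disaggregation preserves optimal tiling while mixed serving gives it up. For MoE models, separation pays a sum at each expert where mixing can pay a maximum.

*The limits are informative at realistic sizes.* Consider 58 stages with 256 experts each and 8 experts per token, the dimensions of the routed part of DeepSeek-V3 [16]. Take uniform routing, $t=128$, $M=512$ and $\rho=4$.

| Quantity | Tiles per decode token |
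|---|---|
| Perfect tiling, $c_0$ | 18.1 |
| Lower bound (3) for every scheduler | 26.4 |
| Formula (1) | 29.0 |
| Lower bound for phase-separated systems | 40.9 |

The constants in Theorem 2 are too conservative to certify the value 29.0 at this size.

## 7 Conclusion

For independent routes and $\rho\ge1$, we determined the asymptotic capacity of deep MoE models and attained it with bounded TBT. Tile savings beyond our bound for iteration-level batching require a prefill latency proportional to depth.

The model omits correlated routes, communication and imbalance between the GPUs of a node, and storage for the activations of held tokens. We have not evaluated HAF experimentally. The exact capacity at finite size, and the general case $\rho<1$, remain open.

## A Upper Bound Proof

Section A.1 reduces the problem to counting tiles. Sections A.2 and A.3 give two bounds on the number of *decode tiles*, meaning tiles that contain a decode task. Section A.4 combines them with the accounting.

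### A.1 Accounting

Fix a system that sustains $\lambda$. A count $X(s)$, summed over nodes, has *rate* $c$ if $\mathbb EX(s)=c\lambda m_Ds+o(s)$. We use "rate at least" and "rate at most" accordingly.

Only $O(Q(s))$ tokens have arrived without completing their pass. Hence decode entries to each stage have rate $1$, and prompt entries have rate $\rho$.

The number of entries by time $s$ is integrable, and each entry is decided before its route is drawn. In an expected sum of bounded terms over entries, we may therefore replace each term by its conditional mean before the draw. In particular, executed decode and prompt tasks at $e$ have rates $p_e$ and $\rho p_e$. The tiles of $e$ thus have rate at least $f_e$.

Entries use expected time $\lambda\bar hs-o(s)$ out of the available $rs$. Therefore

$$\text{if all tiles together have rate at least }c,\text{ then }c_\lambda\ge c.\tag{4}$$

### A.2 Epochs

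**Lemma 1.** *Let $\phi(z)$ be a function of the first $z$ members of an independent sequence, with $\phi(0)=0$. Suppose changing one member changes $\phi(z)$ by at most $k$. Then $\Delta=\max_{0\le z\le Z}(\mathbb E\phi(z)-\phi(z))$ is nonnegative, and $\mathbb E\Delta\le k\sqrt{Z\ln(Z+1)}$.*

*Proof.* The bounded differences inequality [17] gives $\mathbb Ee^{y(\mathbb E\phi(z)-\phi(z))}\le e^{y^2k^2Z/8}$ for $y>0$. By Jensen's inequality, $\mathbb E\Delta\le\ln(Z+1)/y+yk^2Z/8$. Minimize over $y$. □

Fix an integer $\delta\ge1$. At each node, begin an *epoch* at time $0$ and just before the start of decode passes $\delta+1,\,2\delta+1,\dots$ The last epoch is cut off at time $s$. Epochs have three properties.

- **(E1)** Their number has rate at most $1/\delta$.
- **(E2)** A stage receives $b\le M+\delta$ decode entries in an epoch, since at most $M$ passes were in progress and at most $\delta$ start. Thus $\min(b,M)\ge b(1-\delta/M)$.
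- **(E3)** At the end of an epoch, at most $kM$ decode tasks are queued in the entire node.

**Lemma 2.** *For any $C\subseteq\mathcal E$, the decode tiles of experts in $C$ have rate at least $\sum_{e\in C}v_e-3kN\eta$.*

*Proof.* For each epoch and stage, draw a fresh hidden list of routes, and assign them in order to that epoch's decode entries. This does not change the law of the system. Let $n_e(b)$ count the occurrences of $e$ in the first $b$ routes, and put

$$\phi_\ell(b)=\sum_{e\in C\cap\mathcal E_\ell}\lceil n_e(b)/t\rceil .$$

Apply Lemma 1 with $Z=M$, and call the resulting maximum $\Delta_\ell$. The function $\phi_\ell$ is nondecreasing. By (E2), the actual number $b$ of decode entries therefore satisfies

$$\phi_\ell(b)\ge\phi_\ell(\min(b,M))\ge b\,(1-\delta/M)\sum_{e\in C\cap\mathcal E_\ell}v_e-\Delta_\ell .$$

This holds even when $b$ depends on the routes.

Executing all these tasks would take at least $\phi_\ell(b)$ decode tiles. Each task left queued saves at most one tile, so by (E3) the savings over all stages are at most $kM$ per epoch. Whether an epoch begins by time $s$ is independent of its lists. Summing over epochs, and using (E1) and $\sum_ev_e\le kN$, gives rate at least

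$$\sum_{e\in C}v_e-\frac{kN\delta}M-\frac{kM+kN\sqrt{M\ln(M+1)}}\delta=\sum_{e\in C}v_e-kN\left(\frac\delta M+\frac{M\eta^2}\delta\right).$$

Take $\delta=\lceil\eta M\rceil$ and use $1/M\le\eta$. □

### A.3 Meetings Between Decode Streams

**Lemma 3.** *For any $C\subseteq\mathcal E$, the decode tiles of experts in $C$ have rate at least $\sum_{e\in C}p_e/\sigma_e-k\zeta$.*

*Proof.* Assume $C\ne\emptyset$. Put $\beta_e=2/\sigma_e^2$ for $e\in C$, and $\beta_e=0$ otherwise. For a route $R$, define

$$V(R)=\sum_{e\in R}\beta_ep_e\le V_{\max}:=k\max_e\beta_ep_e .$$

Give stage $\ell$, and each entry to it, the *length* $\nu_\ell=\sum_{e\in\mathcal E_\ell}\beta_ep_e^2$. This is the mean of $V$ at that stage. Let $\nu=\sum_\ell\nu_\ell$.

*Meetings.* Assign each decode pass, when it starts, to a free one of $M$ *lanes* at its node. Each lane visits the stages cyclically. Fix two lanes. An entry by either is a *meeting* if it makes their total entry counts congruent modulo $N$.

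Let $R$ be the other lane's latest route at a meeting, or the empty set if it has none. The meeting's *score* is the sum of $\beta_e$ over experts common to $R$ and the new route. Its conditional mean is $V(R)$. Whenever tasks of the two lanes share a tile of $e$, the later of their entries was a meeting, and this pair of tasks contributed $\beta_e$ to its score.

*Excursions.* Split the entries of the two lanes into excursions, each ending at the next meeting. The lane that moves first in an excursion is its *leader*. The excursion ends when the leader's lead in entries reaches $0$ or $N$.

Give each entry of the leader the weight $\alpha=(1-d/\nu)^+$, where $d$ is the length it has covered in this excursion, including that entry. The weight is known before the route is drawn. Comparing a right Riemann sum with its integral, in every complete or incomplete excursion,

$$\sum\alpha\nu_\ell\le\int_0^\infty(1-y/\nu)^+\,dy=\nu/2 .$$

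Let $g$ be the total length of both lanes' entries in a complete excursion. We claim that

$$V(R)\le\sum\alpha V(\text{route})+V_{\max}\,g/\nu,\qquad\sum\alpha\nu_\ell\le g/2,\tag{5}$$

where both sums run over the leader's entries. There are two cases.

- The lead returns to $0$. Both lanes entered the same stages, so $g=2d$ for the leader's final $d$. The route $R$ is the leader's last, and $V(R)\le\alpha V(R)+V_{\max}d/\nu$ for the last weight $\alpha$. Also $\sum\alpha\nu_\ell\le d$.
- The lead reaches $N$. Then $g\ge\nu$, so $V(R)\le V_{\max}g/\nu$ and $\sum\alpha\nu_\ell\le\nu/2\le g/2$.

This proves (5). Over all leader entries up to time $s$, the sums of $\alpha V(\text{route})$ and $\alpha\nu_\ell$ have equal expectations. A pass has length $\nu$. If the two lanes have started $D$ passes in total, their expected score is therefore at most $(\nu/2+V_{\max})\,\mathbb ED+\nu/2$.

*Counting tiles.* Each lane belongs to $M-1$ pairs. Writing $n$ for the number of decode tasks in a tile and $e$ for its expert, the sum of $\beta_e\binom n2$ over tiles has rate at most $(M-1)(\nu/2+V_{\max})$.

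For $e\in C$, the inequality $(1-n/\sigma_e)^2\ge0$ rearranges to

$$1\ge\left(\frac2{\sigma_e}-\frac1{\sigma_e^2}\right)n-\beta_e\binom n2 .$$

Summing over the decode tiles of $C$ gives rate at least

$$\sum_{e\in C}\frac{p_e\big(2\sigma_e-1-(M-1)p_e\big)}{\sigma_e^2}-(M-1)V_{\max}=\sum_{e\in C}\frac{p_e}{\sigma_e}-(M-1)V_{\max}.$$

Finally, $(M-1)\beta_ep_e\le2(\sigma_e-1)/\sigma_e^2\le\zeta$. □

### A.4 Proof of Theorem 1

For (2), apply Lemma 2 with $C=\{e:v_e>f_e\}$. For (3), apply Lemma 3 with $C=\{e:p_e/\sigma_e>f_e\}$. In each case, use the rate bound $f_e$ for experts outside $C$, and conclude by (4). □

## B Throughput Optimality of HAF Proof

We bound the number of tiles per sweep and the number of sweeps per request. A drift argument then gives stability.

### B.1 Tiles per Sweep

**Lemma 4.** *Fix finitely many tasks of one expert, each with a release sweep and a due sweep. HAF's rule uses the fewest tiles among all schedules that respect these windows.*

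*Proof.* Let $d$ be the earliest due sweep. HAF's first tile is executed in sweep $d$. It contains the set $A$ of the $t$ earliest-due released tasks, or all released tasks if there are fewer.

Take an optimal schedule, and postpone to sweep $d$ all tiles that precede it. Choose a tile in sweep $d$. If it lacks a task of $A$, move that task into a free slot, or exchange it for a task outside $A$. The displaced task was released by $d$ and is due no earlier than the task it exchanges with, so the exchange is feasible. Eventually the tile equals $A$. Remove these tasks and apply induction. □

**Lemma 5.** *Start from any state, and fix in advance the numbers of tokens entering each stage in the next $W$ sweeps. The expected number of tiles in these sweeps is at most*

$$WM\left(c_{\rm roof}+\frac{c_0+2|\mathcal E|/M}{\sqrt K}\right)+O(1),$$

*where the constant is independent of $W$ and of the state.*

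*Proof.* Fix an expert $e$. By Lemma 4, it suffices to give a feasible schedule for all tasks initially present or released in these sweeps. The initial tasks need $O(1)$ tiles. Add fictitious tokens so that each sweep releases independent counts $n_w\sim\mathrm{Bin}(M,p_e)$ of decode tasks and $n'_w\sim\mathrm{Bin}(x,p_e)$ of prompt tasks.

Group the sweeps into blocks of $K$. Execute the prompt tasks of each block during the next block, using spare slots of decode tiles first. This respects all windows and needs at most $W/K+2$ blocks. A block uses at most $\max\{A,\lceil B\rceil\}$ tiles, where

$$A=\sum_{\text{this block}}\lceil n_w/t\rceil,\qquad B=\frac1t\sum_{\text{this block}}n_w+\frac1t\sum_{\text{previous block}}n'_w .$$

Each $\lceil n_w/t\rceil-n_w/t$ lies in $[0,1]$, so $\operatorname{Var}(A-B)\le K(1/4+xp_e/t^2)$. Moreover,

$$\mathbb E\max\{A,\lceil B\rceil\}\le1+\max\{\mathbb EA,\mathbb EB\}+\tfrac12\sqrt{\operatorname{Var}(A-B)} .$$

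Using $x\le\rho M$ and $\sqrt{1/4+y}\le1/2+y$, the expected cost per sweep is at most

$$\max\{u_e(M),Mf_e\}+(2+Mf_e)/\sqrt K .$$

Sum over experts. □

### B.2 Sweeps per Request

**Lemma 6.** *Under the hypotheses of Theorem 2, suppose at least $n$ requests await admission. The expected number of sweeps needed to admit the first $n$ is at most*

$$n\big(m_P/x+(\kappa+1)m_Dq\big)+O(1).$$

*Proof.* HAF does not inspect a request before admitting it, so the waiting requests have i.i.d. lengths. Each sweep except the last either forms a full chunk or refuses a request. The expected number of full chunks is at most $nm_P/x+O(1)$.

When a request is first refused, all earlier prompts are already in chunks. All residents therefore leave within $2KN+1+\kappa m_D\le(\kappa+1)m_D$ sweeps. It remains to show that request $j$ is refused at its first attempt with probability at most $q$, for all but $O(1)$ values of $j$.

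If request $j-i$ is still resident at that attempt, the prompts between it and $j$ lie in at most $L^D_{j-i}+2KN+1$ chunks. Hence

$$S_{i-1}\le y_i,\qquad\text{where}\quad S_i=\sum_{m=1}^i\frac{L^P_{j-m}}{m_P},\quad y_i=\frac{x\,(L^D_{j-i}+2KN+1)}{m_P}.\tag{6}$$

For all but $O(1)$ values of $j$, this excludes the initial residents. The $y_i$ are i.i.d., with $y_i\le(\kappa+1)M$ and $\mathbb Ey_i\le(1-4\varepsilon)(1+\varepsilon)M\le(1-3\varepsilon)M$.

We use Hoeffding's inequality in its maximal form [18]. For $I$ independent variables with ranges of length $\kappa$, some partial sum deviates from its mean by at least $y$ in a given direction with probability at most $\exp(-2y^2/(I\kappa^2))$.

Take $I=(\kappa+2)M$, and consider $j>I$. Except with probability $q/2$, we have $S_i>i-\varepsilon M$ for all $i\le I$. On that event (6) fails for $i>I$, and the number of residents is at most

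$$\sum_{i=1}^I\mathbf 1\{i-1<y_i+\varepsilon M\}.$$

These indicators are independent. Their total mean is at most $(1-2\varepsilon)M+1\le(1-\varepsilon)M$. By Hoeffding's inequality, their sum reaches $M$ with probability at most $q/2$. A union bound completes the proof. □

### B.3 Proof of Theorem 2

At the start of a sweep, describe a node by its number of waiting requests and the configuration of its residents. The configuration includes their lengths and takes finitely many values. This description is a Markov chain.

Suppose at least $n$ requests wait, and run through the sweep that admits the $n$th. Given their lengths, the number of sweeps and the token counts in all sweeps but the last do not depend on routes. The last sweep has bounded duration. Entries take expected time at most $n\bar h+O(1)$. By Lemmas 5 and 6, the expected total duration is at most

$$n(\bar h+am_Dc_{\rm HAF})+O(1).$$

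Requests reach the node at rate $\lambda/r$. Since $c_\lambda>c_{\rm HAF}$, the expected change in the number waiting is at most $-1$ for a sufficiently large fixed $n$.

From states with fewer than $n$ waiting, take a single sweep, first awaiting an arrival if the node is empty. These states form a finite set $F$, from which the expected increase is bounded. Foster's criterion [19] states that these drift conditions give finite mean return times to $F$. The steps also have uniformly bounded mean duration.

From each state in $F$, with probability bounded away from zero, no request arrives until the node is empty. Busy periods thus have finite mean, and the process regenerates when the node empties. It follows that $Q(s)/s\to0$ almost surely. Domination by the Poisson arrival count gives convergence in mean.

In one sweep, at most $M+x$ tokens enter each stage and at most $k(M+x)$ tasks are due there. A sweep therefore lasts at most $T_{\rm sw}$. Every decoding request produces one output per sweep. A prompt occupies at most $L^P/x+2$ consecutive chunks, and its first output follows the last of them by $2KN$ sweeps. □

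### B.4 Proof of Theorem 3

**Lemma 7.** *If $u_e(M)/M>2p_e/t$, then $v_e=u_e(M)/M$.*

*Proof.* By continuity we may assume $p_e<1$. Let $G(n)=\lceil n/t\rceil/n$ and $Y_b\sim\mathrm{Bin}(b-1,p_e)$. Size-biasing gives $u_e(b)/b=p_e\,\mathbb EG(1+Y_b)$.

Put $\theta=\mathbb EG(1+Y_M)>2/t$. The function $G$ decreases on $\{1,\dots,t\}$ and is below $2/t$ from $t$ onward. Thus, on $\{0,\dots,M-1\}$, the difference $G(1+y)-\theta$ is nonnegative up to some $y_0$ and negative afterwards.

For $b\le M$, the ratio $L(y)=P(Y_b=y)/P(Y_M=y)$ is nonincreasing. Hence

$$\mathbb E[G(1+Y_b)-\theta]=\mathbb E\big[L(Y_M)(G(1+Y_M)-\theta)\big]\ge L(y_0)\,\mathbb E[G(1+Y_M)-\theta]=0.\qquad\square$$

If $\rho\ge1$, then $f_e\ge2p_e/t$, and Lemma 7 gives $\sum_e\max\{f_e,v_e\}=c_{\rm roof}$. Since $c_{\rm roof}\ge N/t$ and $\eta\to0$, bound (2) yields $c^*\ge(1-o(1))c_{\rm roof}$.

For fixed $K$ and $\varepsilon$, the hypotheses of Theorem 2 eventually hold. Also $Mq\to0$ and $|\mathcal E|/M=O(c_{\rm roof})$. Therefore

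$$\limsup\frac{c_{\rm HAF}}{c_{\rm roof}}\le\frac{1+O(K^{-1/2})}{1-4\varepsilon}.$$

Choose $K$ large and $\varepsilon$ small. □

## C Proofs for Section 5

### C.1 Proof of Theorem 4

(a) A batch of $z$ tokens has $b\le\min(z,M)$ decode tokens, and it is selected before its routes are drawn. Its expected number of tiles at stage $\ell$ is at least

$$\sum_{e\in\mathcal E_\ell}\frac{zp_e}t+\pi_\ell(z)\ge\sum_{e\in\mathcal E_\ell}\frac{zp_e}t+b\,\omega_\ell .$$

Sum over stages and batches. Unfinished batches contribute $O(\mathbb EQ(s))=o(s)$. Now apply (4).

(b) Tiles containing prompt tasks have rate at least $\sum_e\rho p_e/t$, and none is a decode tile. Apply Lemmas 2 and 3 with $C=\mathcal E$, and then (4). □

### C.2 Proof of Theorem 5

Since $\omega_\ell\le\pi_\ell(1)\le k$ and $c_\lambda\ge c_0$, we have $\gamma\le k$. Set

$$\varepsilon=\frac\gamma{2k(2+\rho)},\qquad\delta=\lceil\varepsilon M\rceil\le M,\qquad Z=\lceil M/\varepsilon\rceil .$$

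Use the epochs of Section A.2, now assigning each hidden list to *all* entries at its stage.

*Padding in an epoch.* Apply Lemma 1 to

$$\phi_\ell(z)=\sum_{e\in\mathcal E_\ell}\big(\lceil n_e(z)/t\rceil-n_e(z)/t\big),$$

whose mean is $\pi_\ell(z)$. Adding a task raises this function by at most $1-1/t$, and removing one raises it by at most $1/t$. Changing a route therefore changes it by at most $k$.

Suppose the stage receives $z$ entries, of which $b$ are decode entries. By (E2), $\min(z,M)\ge b(1-\delta/M)$. It follows that

$$\phi_\ell(z)\ge\omega_\ell\big(b(1-\delta/M)-\varepsilon z\big)-\Delta_\ell .\tag{7}$$

For $z\le Z$ this follows from the definitions of $\omega_\ell$ and $\Delta_\ell$. For $z>Z$ we have $\varepsilon z>M$, so the right side is nonpositive.

The number of tiles executed in the epoch is at least the number of new tasks divided by $t$, plus $\sum_\ell\phi_\ell$, minus the number of tasks queued at its end.

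*Queued tasks.* Decode tasks contribute at most $kM$ per epoch by (E3). Tasks queued at time $s$ contribute $o(s)$ in expectation.

Suppose a prompt token of request $j$ has queued tasks at $g$ earlier epoch boundaries. At least $(g-1)\delta$ decode passes start between the first and last of these, in time at most $\tau_j(s)$. All but $M$ also finish there, and each finished pass executes at least $N$ tasks. Hence

$$(g-1)\delta\le M+\frac{t\,\tau_j(s)}{aN},\qquad\text{so}\qquad g\le\frac1\varepsilon\left(2+\frac{\tau_j(s)}{T_0}\right).$$

A request has at most $\kappa m_P$ prompt tokens, each with at most $k$ queued tasks. Their total contribution has rate at most $(k\kappa\rho/\varepsilon)(2+\bar\tau/T_0)$.

*Conclusion.* Sum (7) over stages and epochs. Entries to a stage have rate $1+\rho$, so (E1), Lemma 1 and (4) give

$$c_\lambda\ge c_{\rm it}-kN\left(\frac\delta M+\varepsilon(1+\rho)\right)-\frac{kM+kN\sqrt{Z\ln(Z+1)}}\delta-\frac{k\kappa\rho}\varepsilon\left(2+\frac{\bar\tau}{T_0}\right).$$

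The first subtracted term is $\gamma N/2+o(N)$, and the second is $o(N)$. Since $c_\lambda\le c_{\rm it}-\gamma N$, we obtain $(k\kappa\rho/\varepsilon)\,\bar\tau/T_0\ge\gamma N/2-o(N)$. Substitute the value of $\varepsilon$. □

### C.3 Proofs of Corollary 1 and Proposition 1

When $t$ is even, an odd number of tasks leaves at least one slot empty. Therefore

$$u_e(z)-\frac{zp_e}t\ge\frac{1-(1-2p_e)^z}{2t}.\tag{8}$$

*Proof of Corollary 1.* For $p_e\le1/2$, the right side of (8) is concave and nondecreasing in $z$, and vanishes at $z=0$. Its ratio to $\min(z,M)$ is thus smallest at $z=M$. Summing over the specified experts gives

$$c_{\rm it}-c_0\ge\frac{\theta(1-e^{-2\theta})}{2t}\,N .$$

Apply Theorem 5 with $\gamma$ equal to half this coefficient.

That theorem uses memory only to bound the number of decode passes in progress. Under a hard TBT limit, every decode pass in progress at time $s$ lies within $[s-\tau_B,s+\tau_B]$. A node executes at most $2t\tau_B/a$ tasks in that interval, and each pass needs at least $N$. The stated $M$ is therefore a valid bound, and $T_0=(2-o(1))\tau_B$. □

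*Proof of Proposition 1.* Let $1/\mu$ be a large fixed integer. Give each stage $M/\mu$ experts, and route each token to one of them uniformly, so that $p_e=p=\mu/M$. Take $\rho=t-1$, and deterministic lengths with $m_D=N^2$. Then $f_e=p\ge u_e(M)/M$, so $c_{\rm roof}=c_0=N$.

For $b\le M$ we have $u_e(b)\ge1-(1-p)^b\ge bp(1-\mu/2)$. Hence $c_{\rm sep}\ge(2-1/t-\mu/2)N$.

To bound $c_{\rm it}$, consider the expected padding of one expert under $z$ tokens.

- If $zp\le\sqrt\mu$, the event of receiving exactly one task contributes at least $(1-1/t)(1-\sqrt\mu)\,zp$.
- If $zp>\sqrt\mu$, then (8) gives at least $(1-e^{-2\sqrt\mu})/(2t)$. For small $\mu$ this exceeds $\mu=Mp$.

Thus $\omega_\ell\ge(1-1/t)(1-\sqrt\mu)$ at every stage. Taking $\mu$ small enough proves both claims. □
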